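\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{STABILITY OF TDA MAPPER IN THE PRESENCE OF FREE-BORDER POINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bungula and Darcy proved that when TDA mapper is run with DBSCAN, a dataset and its $\delta$-perturbation have $2\delta$-interleaved bi-filtrations in the bin size and the radius $\epsilon$, provided that free-border points never occur. We remove this hypothesis and strengthen the conclusion. For $MinPts\ge4$, no rule for assigning free-border points preserves the interleaving, but the union of all possible outputs does. We then show that the mapper complex returned by the unmodified algorithm is \emph{unchanged} by every $\delta$-perturbation, except for parameters in a set of area proportional to $\delta$. Suppose the $n$ data points can be split into $N$ sets of diameter below the working radius, and fix the parameter range, the dimension and the overlap of the bins. If the data are read in random order, the expected exceptional area is $O(\delta N(MinPts+\log(n/N)))$. The area is $O(\delta N\cdot MinPts)$ for an explicit ordering, $O(\delta n)$ for every ordering, and $O(\delta N)$ under the hypothesis of Bungula and Darcy. All four rates are attained in the plane. We also show that the 1-dimensional filtrations, which are unstable, are Lipschitz stable on average over the parameter held fixed.
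\end{abstract}

\section{Introduction}

A stability theorem in topological data analysis (TDA) limits the effect of noise on a topological summary. With one parameter, the effect is measured by the bottleneck distance between barcodes \cite{CEH}. With several parameters, it is measured by interleavings \cite{Chazal,Lesnick}. The summary studied here is the TDA mapper of Singh, M\'emoli and Carlsson \cite{SMC}, which divides a dataset into overlapping bins, clusters each bin, and returns the nerve of the clusters. The clustering is commonly done by DBSCAN \cite{DB}, whose parameters are a radius $\epsilon$ and a threshold $k=MinPts$.

In \cite{DMW}, Dey, M\'emoli and Wang let the cover grow and proved stability of the resulting Multiscale Mapper. In \cite{CO}, Carri\`ere and Oudot measured the stability of the features of a mapper graph by comparing it with the Reeb graph. Belch\'i, Brodzki, Burfitt and Niranjan \cite{BBBN} studied its variability under resampling. For density-based clustering without bins, multiparameter stability theorems were proved by Rolle and Scoccola \cite{RS} and by Blumberg and Lesnick \cite{BL}.

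The closest work is that of Bungula and Darcy \cite{BD}; see \cite{SST} for a recent survey. They identified \emph{free-border points}, which DBSCAN could place in either of two clusters, as an obstruction to filtrations of mapper complexes. Assuming that neither a dataset nor its $\delta$-perturbation has such points, they proved that the two bi-filtrations in bin size and $\epsilon$ are $2\delta$-interleaved \cite[Proposition 1, Corollaries 2 and 3]{BD}. That theorem is silent once a free-border point appears. It also does not compare the two complexes obtained at the \emph{same} parameters, and no interleaving can do so by itself: a module can be $2\delta$-interleaved with zero and be nonzero everywhere.

This paper addresses both points. First, we define the \emph{envelope}, the union of the mapper complexes over all ways of assigning the free-border points. It is the smallest functorial extension of the complexes of \cite{BD}, and it satisfies their interleaving with no hypothesis. Second, and this is the main result, we prove that the complex actually returned by the algorithm is unchanged, up to isomorphism, by all $\delta$-perturbations at once, except on a small set of parameters. Let the $n$ points be split into $N$ cells of diameter below the working radius. For a fixed rectangle of parameters and bounded local geometry, the worst-case area of the exceptional set is $\Theta(\min\{1,\delta K\})$, with $K$ as follows.
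\begin{center}
\begin{tabular}{l|l}
Setting & $K$\\ \hline
No free-border points in the unperturbed data & $N$\\
Any data, best ordering & $Nk$\\
Any data, random ordering (expected area) & $N(k+\ln(n/N))$\\
Any data, worst ordering & $n$
\end{tabular}
\end{center}
For data in a bounded region of a Euclidean space, $N$ is bounded independently of $n$. So the first three bounds can be informative even when $\delta$ is far larger than the spacing of the points. On the other hand, $N$ can be exponential in the dimension, and the lower bounds show that this factor cannot be avoided.

Several ingredients come from elsewhere. Overlapping clusters are those of the original definition in \cite{DB}, and once the envelope is defined, its interleaving follows by the argument of \cite{BD}. Cells of small diameter are standard in fast DBSCAN algorithms \cite{GT}, and packing arguments were used for $L_p$-stability in \cite{CEHM}. Random thresholds are a basic tool for replicable algorithms \cite{ILPS}, and random grid translations are used in \cite{Grid} to make the discretizations of nearby presentations isomorphic. The logarithm comes from counting records in a random permutation \cite{Renyi}. Integrated stability of Euler characteristics and Hilbert functions is studied in \cite{DG,OS}, in terms of a total displacement that in general grows with the size of the data.

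Section \ref{pipeline} fixes notation. Section \ref{dbscan} reviews DBSCAN and shows why the hypothesis of \cite{BD} cannot simply be deleted. Section \ref{envelope} constructs the envelope, and section \ref{inter} proves its interleaving. Section \ref{cells} introduces cells, which are used in section \ref{stabE} for the envelope and in section \ref{stabM} for the output of the algorithm. Section \ref{sharp} gives the matching lower bounds.

\section{TDA Mapper Pipeline}\label{pipeline}

A \emph{dataset} $X$ consists of the index set $[n]=\{1,\dots,n\}$, a pseudometric $d$ on it, and \emph{entry functions} $\tau_1,\dots,\tau_m:[n]\to\mathbb R$. In particular, repeated points are allowed. For a filter function $f$ and a cover $U_1,\dots,U_m$ of its image, one takes $\tau_i(x)=dist(f(x),U_i)$. We fix $k=MinPts\ge1$ and an ordering $\prec$ of $[n]$. Given a parameter $a=(t,\epsilon)\in\mathbb R\times[0,\infty)$, the algorithm has three steps.
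\begin{itemize}
\item Form the bins $B_i(t)=\{x:\tau_i(x)\le t\}$. We call $t$ the bin size.
\item Run DBSCAN in each bin with parameters $\epsilon$ and $k$, reading the points in the order $\prec$.
\item Return the nerve of the resulting sets.
\end{itemize}

\begin{definition}(perturbation)
A dataset $Y=([n],d',\tau'_1,\dots,\tau'_m)$ is a $\delta$-perturbation of $X$ if $|d-d'|\le2\delta$ and $|\tau_i-\tau_i'|\le\delta$ everywhere, for all $i$.
\end{definition}

This holds if each point is moved by at most $\delta$ in an ambient space on which the $\tau_i$ are 1-Lipschitz. It therefore covers the setting of \cite{BD}, where bins are regions that are thickened by $\delta$. Other Lipschitz constants are handled by rescaling the $\tau_i$.

The algorithm uses only the bins and the relation $d\le\epsilon$, so we give this information a name.

\begin{definition}(configuration)
A configuration $\Gamma=(G,B_1,\dots,B_m)$ is a reflexive symmetric relation $G$ on $[n]$ together with subsets $B_i\subseteq[n]$. Related points are called neighbors. We write $\Gamma\le\Gamma'$ if $G\subseteq G'$ and $B_i\subseteq B_i'$ for all $i$. The configuration $\Gamma_X(t,\epsilon)$ has the relation $d\le\epsilon$ and the bins $B_i(t)$.
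\end{definition}

Throughout, $h=(\delta,2\delta)$. The configuration $\Gamma_X(a)$ increases with $a$, and every $\delta$-perturbation $Y$ satisfies
\begin{equation}\label{sandwich}
\Gamma_X(a)\le\Gamma_Y(a+h),\qquad \Gamma_Y(a)\le\Gamma_X(a+h).
\end{equation}
We regard a simplicial complex $F$ as its set of nonempty simplices, so $|F|$ is the number of simplices. Homology is taken over a fixed field, and $\beta_j$ is the $j$th Betti number.

All our examples lie in the Euclidean plane. Their filter is the height $y$, with the cover $(-\infty,0]$, $[0,\infty)$. Thus for $t\ge0$ the bins are $B_1(t)=\{y\le t\}$ and $B_2(t)=\{y\ge-t\}$. We call such datasets \emph{planar}. A \emph{stack} is a set of $k$ data points at one location.

\section{DBSCAN}\label{dbscan}

\begin{definition}(cluster, reach, free-border point)
Let $\Gamma$ be a configuration. A point of $B_i$ is $i$-core if it has at least $k$ neighbors in $B_i$, counting itself. An $i$-cluster is a connected component $C$ of the graph induced by $G$ on the $i$-core points. Its reach $\overline C$ is the set of points of $B_i$ having a neighbor in $C$. A free-border point is a point in the reaches of two different $i$-clusters, for some $i$.
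\end{definition}

Clusters of different bins are always regarded as different. The reaches are the clusters in the sense of \cite{DB}. An $i$-core point is reached by no $i$-cluster other than its own, so the free-border points are those of \cite[Definition 8]{BD}.

An \emph{assignment} gives each point reached by an $i$-cluster to exactly one of the $i$-clusters reaching it, for every $i$. The corresponding \emph{output} of $\Gamma$ is the complex whose simplices are the nonempty sets of clusters that receive a common point. If there are no free-border points, there is only one output.

DBSCAN opens a cluster when it meets the first of its core points, and a contested point goes to the cluster opened first. This is the rule analyzed in \cite{BD}.

\begin{definition}(mapper complex)
The label of an $i$-cluster $C$ is $(i,\min_\prec C)$. The mapper complex $M(\Gamma)$ is the output obtained by giving each point to the reaching cluster for which $\min_\prec C$ is earliest. Its vertices are named by their labels. We write $M_X(a)=M(\Gamma_X(a))$.
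\end{definition}

The absence of free-border points is proved in \cite{BD} for $k\le2$. It holds for one more value.

\begin{lemma}\label{three}
If $k\le3$, there are no free-border points.
\end{lemma}
\begin{proof}
A free-border point in $B_i$ is not $i$-core. Its neighbors in $B_i$ include itself and two distinct $i$-core points, so $3<k$.
\end{proof}

\subsection{Filtration of Cluster Covers: Reaches}

\begin{lemma}\label{mono}
Let $\Gamma\le\Gamma'$. Each $i$-cluster $C$ of $\Gamma$ lies in a unique $i$-cluster $\iota(C)$ of $\Gamma'$, and $\overline C\subseteq\overline{\iota(C)}$. For $\Gamma\le\Gamma'\le\Gamma''$, the composite of the two maps $\iota$ is the map $\iota$ of $\Gamma\le\Gamma''$.
\end{lemma}
\begin{proof}
An $i$-core point of $\Gamma$ is $i$-core in $\Gamma'$, and neighbors remain neighbors. So $C$ is a connected set of $i$-core points of $\Gamma'$, and every point of $\overline C$ lies in $B_i'$ and has a neighbor in $C$. The last claim follows from uniqueness.
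\end{proof}

\subsection{No Interleaving of Outputs: Any Assignment, $MinPts\ge4$}

The interleaving of \cite{BD} is given on vertices by $\iota$. One might hope to keep it by assigning free-border points more carefully. The next proposition shows that no assignment achieves this, even on $H_0$, unless $\epsilon$ is doubled.

\begin{prop}\label{nogo}
\begin{enumerate}
\item[(a)] If $Y$ is a $\delta$-perturbation of $X$, then $\iota$ is simplicial from every output of $\Gamma_Y(t,\epsilon)$ to every output of $\Gamma_X(t+\delta,2\epsilon+2\delta)$.
\item[(b)] Let $k\ge4$ and $1<\alpha<2$. There are a planar dataset $X$ and $\eta>0$ with the following property. Whenever $0<\delta\le t\le\eta$ and $1+2\delta\le\epsilon\le\alpha$, and $F$ is any output of $\Gamma_X(t,\epsilon)$, there is a $\delta$-perturbation $Y$ with no free-border points at $(0,1)$ such that $\iota$ sends two adjacent vertices of $M_Y(0,1)$ to different components of $F$.
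\end{enumerate}
\end{prop}
\begin{proof}
(a) Let $C$ be an $i$-cluster of $\Gamma_Y(t,\epsilon)$, let $x\in\overline C$, and let $p\in C$ be a neighbor of $x$. The neighbors of $p$ in bin $i$ are within $d'$-distance $2\epsilon$ of $x$. Hence $x$ is $i$-core in $\Gamma_X(t+\delta,2\epsilon+2\delta)$ and belongs to $\iota(C)$. Every assignment then gives $x$ to $\iota(C)$.

(b) Choose $u,w>0$ with $u^2+w^2=1$ and $2u>\alpha$, and let $\eta=w/2$. Let $X$ consist of the points $s=(0,0)$, $p=(-u,-w)$ and $q=(u,-w)$, and stacks at $2p$, $2q$ and $(0,w)$. For the parameters in question, bin 2 is a single cluster $O$, made of $s$ and the stack at $(0,w)$. Bin 1 has two clusters $P\ni p$ and $Q\ni q$, and the neighbors of $s$ in it are $s,p,q$. So $F$ has exactly one edge, which by symmetry we may take to be $PO$.

Obtain $Y$ by moving $s$ to $(\delta,0)$. Since $\delta<1/2<u$, this point is within distance 1 of $q$ and of $(0,w)$, but not of $p$, $2p$ or $2q$. So $Y$ has no free-border point at $(0,1)$, and $M_Y(0,1)$ has the edge $QO$.
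\end{proof}

\section{Filtration of Simplicial Complexes and Homology Groups}\label{envelope}

In the last example, a complex that receives maps from all perturbations must contain both $PO$ and $QO$. This suggests the following definition.

\begin{definition}(envelope)
The envelope $E(\Gamma)$ is the complex whose simplices are the nonempty sets of clusters, at most one from each bin, whose reaches have a common point. We write $E_X(a)=E(\Gamma_X(a))$.
\end{definition}

The envelope does not depend on $\prec$, and it is a graph if no point lies in three bins.

\begin{theorem}\label{env}
\begin{enumerate}
\item[(a)] $E(\Gamma)$ is the union of all outputs of $\Gamma$. In particular, it is the mapper complex if $\Gamma$ has no free-border points.
\item[(b)] For $\Gamma\le\Gamma'$, the map $\iota:E(\Gamma)\to E(\Gamma')$ is simplicial and preserves the dimension of each simplex. Hence $E_X$ and $H_j(E_X)$ are bi-filtrations.
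\item[(c)] Suppose every configuration $\Gamma$ is given a complex $F(\Gamma)$ on its set of clusters, so that all maps $\iota$ are simplicial and $F(\Gamma)$ is the unique output whenever $\Gamma$ has no free-border points. Then $E(\Gamma)\subseteq F(\Gamma)$ for all $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every output lies in $E(\Gamma)$. Conversely, let $\{C_i\}_{i\in J}$ be a simplex of $E(\Gamma)$, with $C_i$ an $i$-cluster and $x\in\bigcap_{i\in J}\overline{C_i}$. Some assignment gives $x$ to $C_i$ for each $i\in J$.

(b) This follows from lemma \ref{mono}, since $\iota$ preserves the index of the bin.

(c) By lemma \ref{three} we may assume $k\ge4$. Take $\{C_i\}_{i\in J}$ and $x$ as in (a), and choose a neighbor $p_i\in C_i$ of $x$. For $i\in J$, let $B_i'$ consist of $k$ neighbors of $p_i$ in $B_i$, including $p_i$ and $x$. Let the other $B_i'$ be empty, and put $\Gamma'=(G,B_1',\dots,B_m')\le\Gamma$. For $i\in J$, all of $B_i'$ neighbors the $i$-core point $p_i$, so $\Gamma'$ has exactly one $i$-cluster, and it reaches $x$. Thus $\Gamma'$ has no free-border points, and its clusters form a simplex of $F(\Gamma')$. The image of this simplex under $\iota$ is $\{C_i\}_{i\in J}$.
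\end{proof}

\section{Bi-Filtrations and Stability}

\subsection{Interleaving of Bi-filtrations}\label{inter}

\begin{definition}(interleaving \cite{Chazal,Lesnick})
Let $v\in[0,\infty)^2$. Bi-filtrations $F$ and $F'$ are $v$-interleaved if there are maps $F(a)\to F'(a+v)$ and $F'(a)\to F(a+v)$ that commute with the structure maps and whose composites are the structure maps from $a$ to $a+2v$. They are $\xi$-interleaved if this holds with $v=(\xi,\xi)$.
\end{definition}

\begin{theorem}\label{interleave}
Let $Y$ be a $\delta$-perturbation of $X$, and let $k$ be arbitrary. The covers by reaches of $X$ and $Y$ are $(\delta,2\delta)$-interleaved. So are $E_X$ and $E_Y$, and so are $H_j(E_X)$ and $H_j(E_Y)$ for every $j$. In particular, they are $2\delta$-interleaved.
\end{theorem}
\begin{proof}
Apply lemma \ref{mono} and theorem \ref{env}(b) to \eqref{sandwich}. Any two composites of maps $\iota$ with the same source and target agree, so all the required diagrams commute. They still commute after applying $H_j$. The same argument applies with $(2\delta,2\delta)$ in place of $h$.
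\end{proof}

By theorem \ref{env}(a), this is the stability theorem of \cite{BD} when there are no free-border points.

\subsection{Cells and Diagonals}\label{cells}

We now compare $X$ and $Y$ at the same parameter. Fix $X$, a rectangle $R=[t_0,t_1]\times[\epsilon_0,\epsilon_1]$, and $\delta$ with $0<2\delta\le\epsilon_0$. Put
$$R^+=[t_0-\delta,t_1+\delta]\times[\epsilon_0-2\delta,\epsilon_1+2\delta],\qquad W=2(t_1-t_0)+(\epsilon_1-\epsilon_0).$$

\begin{definition}(cell decomposition)
A cell decomposition with constants $(N,\lambda,r)$ is a partition of $[n]$ into $N$ nonempty sets, called cells, such that for every cell $c$:
\begin{itemize}
\item $c$ has $d$-diameter at most $\epsilon_0-2\delta$;
\item at most $\lambda$ cells, including $c$, contain a point within distance $\epsilon_1+2\delta$ of a point of $c$ (we call these cells near $c$);
\item the set $I(c)=\{i:c\cap B_i(t_1+\delta)\neq\emptyset\}$ has at most $r$ elements.
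\end{itemize}
\end{definition}

Every dataset has a cell decomposition, and we fix one. The constant $r\le m$ measures the overlap of the bins at the scale of a cell.

\medskip\noindent\textit{Remark.} Suppose $X$ lies in a ball of radius $\rho$ in a normed space of dimension $\nu$, and $\delta\le\epsilon_0/4$. Take a maximal subset of $X$ with pairwise distances above $\epsilon_0/4$, and attach each point to a nearest member of it. The resulting cells have diameter at most $\epsilon_0/2$, and the centers of near cells are within $2\epsilon_1$ of each other. Comparing volumes gives $N\le(1+8\rho/\epsilon_0)^\nu$ and $\lambda\le(1+16\epsilon_1/\epsilon_0)^\nu$. Neither bound involves $n$, $k$ or $\delta$.

\medskip
Call a configuration \emph{admissible} if it lies between the values of $\Gamma_X$ at the lowest and highest corners of $R^+$. For $a\in R$, write $\Gamma^\pm=\Gamma_X(a\pm h)$. By \eqref{sandwich},
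\begin{equation}\label{between}
\Gamma^-\le\Gamma_Y(a)\le\Gamma^+\quad\text{for every $\delta$-perturbation $Y$, including $Y=X$.}
\end{equation}
All these configurations are admissible.

In an admissible configuration, any two points of a cell are neighbors. So if a cell $c$ has $i$-core points, they all lie in one $i$-cluster, which we denote by $[c]_i$. For $x\in B_i$, let $A_i(x)$ be the set of cells containing an $i$-core neighbor of $x$. For $x\notin B_i$, let $A_i(x)=\emptyset$. Three facts are immediate.
\begin{itemize}
\item The $i$-clusters reaching $x$ are the $[c']_i$ with $c'\in A_i(x)$.
\item If $x\in c$, then $A_i(x)$ consists of cells near $c$, and it is empty unless $i\in I(c)$.
\item $A_i(x)$ grows with the configuration.
\end{itemize}

A \emph{diagonal} is the intersection of $R^+$ with a line of direction $(1,2)$. Any function of $\Gamma_X(a)$ is constant on each of finitely many rectangles that partition $R^+$, so it has finitely many jumps along a diagonal.

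\begin{lemma}\label{average}
Let $\Psi(a)$ be a function of $\Gamma_X(a)$, for $a\in R^+$.
\begin{enumerate}
\item[(a)] If $\Psi$ is nondecreasing with values in $[0,K]$, then $\int_R(\Psi(a+h)-\Psi(a-h))\,da\le2\delta WK$.
\item[(b)] If $\Psi$ has at most $K$ jumps on each diagonal, then $\{a\in R:\Psi(a-h)\ne\Psi(a+h)\}$ has area at most $2\delta WK$. If $\Psi$ depends on a random ordering and the expected number of jumps on each diagonal is at most $K$, the same bound holds for the expected area.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the coordinates $a=(u,w+2u)$, which have Jacobian 1. On $R$, the coordinate $w$ ranges over an interval of length $W$. Adding $h$ fixes $w$ and adds $\delta$ to $u$. A jump at $u_0$ therefore lies between $a-h$ and $a+h$ only if $|u-u_0|\le\delta$. For fixed $w$, sum over the jumps, weighted by their sizes in (a) and by 1 in (b). Then integrate over $w$, and take expectations in the random case.
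\end{proof}

\subsection{Stability Against Perturbation: The Envelope}\label{stabE}

The configuration can jump on the order of $n^2$ times along a diagonal. We show that few of these jumps affect the envelope, by means of a bounded potential.

Let $\Gamma$ be admissible. A \emph{type} is a set $\{(i,c_i):i\in J\}$, with $J\ne\emptyset$, for which there is a point $x$ with $c_i\in A_i(x)$ for all $i\in J$. Let $T(\Gamma)$ be the set of types, and define
$$\Phi(\Gamma)=2|T(\Gamma)|-|E(\Gamma)|.$$

\begin{lemma}\label{potential}
We have $0\le\Phi\le2N(\lambda+1)^r$. If $\Gamma\le\Gamma'$ are admissible, then
$$\sum_j|\beta_j(E(\Gamma))-\beta_j(E(\Gamma'))|\le\Phi(\Gamma')-\Phi(\Gamma).$$
If moreover $\Phi(\Gamma)=\Phi(\Gamma')$, then $\iota:E(\Gamma)\to E(\Gamma')$ is an isomorphism.
\end{lemma}
\begin{proof}
A type arising from a point of $c$ is specified by choosing, for each $i\in I(c)$, either nothing or a cell near $c$. Hence $|T(\Gamma)|\le N(\lambda+1)^r$. The map $\pi$ sending $\{(i,c_i)\}$ to $\{[c_i]_i\}$ is a surjection from $T(\Gamma)$ onto $E(\Gamma)$. This gives the bounds on $\Phi$.

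We have $T(\Gamma)\subseteq T(\Gamma')$, and the surjection $\pi'$ for $\Gamma'$ agrees with $\iota\circ\pi$ on $T(\Gamma)$. Let $F\subseteq E(\Gamma')$ be the image of $\iota$, and put
$$e_+=|E(\Gamma')|-|F|\ge0,\qquad e_-=|E(\Gamma)|-|F|\ge0.$$
A simplex of $E(\Gamma')$ outside $F$ is the image of a type outside $T(\Gamma)$, so $e_+\le|T(\Gamma')|-|T(\Gamma)|$. Therefore
$$e_++e_-=2e_++|E(\Gamma)|-|E(\Gamma')|\le\Phi(\Gamma')-\Phi(\Gamma).$$
If the right side is zero, then $\iota$ is a dimension-preserving bijection on simplices, and hence an isomorphism.

In general, $\iota$ maps the chain complex of $E(\Gamma)$ onto that of $F$, with a kernel of total dimension $e_-$. By the long exact sequence, the Betti numbers of $E(\Gamma)$ and $F$ differ by at most $e_-$ in total. By the sequence of the pair $(E(\Gamma'),F)$, those of $F$ and $E(\Gamma')$ differ by at most $e_+$ in total.
\end{proof}

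\begin{theorem}\label{rigidE}
There is a step function $D:R\to\{0,1,2,\dots\}$ with
$$\int_RD(a)\,da\le4\delta WN(\lambda+1)^r$$
such that the following hold for every $a\in R$ and every $\delta$-perturbation $Y$ of $X$.
\begin{enumerate}
\item[(a)] If $D(a)=0$, both maps $E_X(a)\to E_X(a+h)\leftarrow E_Y(a)$ are isomorphisms.
\item[(b)] $\sum_j|\beta_j(E_X(a))-\beta_j(E_Y(a))|\le D(a)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $D(a)=\Phi(\Gamma^+)-\Phi(\Gamma^-)$. By lemma \ref{potential}, $\Phi$ is nondecreasing, so lemma \ref{average}(a) bounds the integral. If $D(a)=0$, then $\Phi$ is constant between $\Gamma^-$ and $\Gamma^+$, and (a) follows from \eqref{between} and lemma \ref{potential}.

For (b), let $\Phi_X$ and $\Phi_Y$ be the values of $\Phi$ at $\Gamma_X(a)$ and $\Gamma_Y(a)$. Comparing both complexes with $E(\Gamma^-)$ bounds the sum by $\Phi_X+\Phi_Y-2\Phi(\Gamma^-)$. Comparing them with $E(\Gamma^+)$ bounds it by $2\Phi(\Gamma^+)-\Phi_X-\Phi_Y$. The average of these bounds is $D(a)$.
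\end{proof}

The first consequence concerns the setting of \cite{BD}. It needs their hypothesis only for the unperturbed data.

\begin{corollary}\label{nofree}
Suppose $X$ has no free-border points at parameters in $R^+$. Outside a subset of $R$ of area at most $4\delta WN(\lambda+1)^r$, we have $M_X(a)\cong M_Y(a)$ for every $\delta$-perturbation $Y$, however $X$ and $Y$ are ordered.
\end{corollary}
\begin{proof}
Since $D$ takes integer values, $\{D\ne0\}$ has area at most $\int_RD$. Let $D(a)=0$. If two $i$-clusters of $\Gamma_Y(a)$ reached a common point, their images under $\iota$ would be distinct by theorem \ref{rigidE}(a) and would also reach that point. Then $X$ would have a free-border point at $a+h$. So $Y$ has no free-border points at $a$, and neither does $X$. Both mapper complexes are therefore envelopes, and theorem \ref{rigidE}(a) applies.
\end{proof}

The 1-dimensional filtrations are unstable \cite{BD}, but they are stable on average. Fix a degree $j$. Let $\mathcal B_X(\epsilon)$ be the barcode of the module $t\mapsto H_j(E_X(t,\epsilon))$ on $[t_0,t_1]$, extended by zero outside this interval, and let $d_B$ denote the bottleneck distance.

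\begin{corollary}\label{oneparam}
There is a step function $\omega$ with $\int_{\epsilon_0}^{\epsilon_1}\omega(\epsilon)\,d\epsilon\le4\delta WN(\lambda+1)^r$ such that
$$d_B(\mathcal B_X(\epsilon),\mathcal B_Y(\epsilon))\le\omega(\epsilon)$$
for every $\epsilon\in[\epsilon_0,\epsilon_1]$ and every $\delta$-perturbation $Y$. The same holds with the roles of $t$ and $\epsilon$ exchanged.
\end{corollary}
\begin{proof}
Fix $\epsilon$, and call the two modules $V$ and $V'$. Call $t$ \emph{good} if $t\notin[t_0,t_1]$ or $D(t,\epsilon)=0$. Let $\omega(\epsilon)$ be the total length of the remaining values of $t$. Then $\int\omega\le\int_RD$.

Theorem \ref{rigidE}(a) gives isomorphisms $V_g\cong V'_g$ at all good $g$. They commute with the structure maps, because they are built from maps $\iota$ and their inverses. Let $\eta>\omega(\epsilon)$. Each interval $[t,t+\eta]$ contains a good $g$, and the composite $V_t\to V_g\cong V'_g\to V'_{t+\eta}$ does not depend on the choice of $g$. These maps and their counterparts from $V'$ to $V$ form an $\eta$-interleaving. The algebraic stability theorem \cite{Chazal} states that $\eta$-interleaved pointwise finite-dimensional modules over $\mathbb R$ have barcodes at bottleneck distance at most $\eta$. Now let $\eta$ decrease to $\omega(\epsilon)$. The proof for fixed $t$ is identical.
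\end{proof}

Since theorem \ref{rigidE} involves neither $n$ nor $k$, it extends to samples of different sizes.

\begin{corollary}\label{sizes}
Let $X$ and $Y$ have $n$ and $n'$ points in a metric space on which the $\tau_i$ are 1-Lipschitz. Suppose their uniform probability measures have a coupling supported on pairs at distance at most $\delta$. Fix $\kappa>0$, and use $MinPts=\lceil\kappa n\rceil$ for $X$ and $MinPts=\lceil\kappa n'\rceil$ for $Y$. Then $E_X$ and $E_Y$ satisfy the conclusions of theorems \ref{interleave} and \ref{rigidE}.
\end{corollary}
\begin{proof}
Repeat each point of $X$ exactly $n'$ times and each point of $Y$ exactly $n$ times, and use $MinPts=\lceil\kappa nn'\rceil$ for both. A copy of a point is $i$-core exactly when the original was. So the envelopes and the constants $(N,\lambda,r)$ are unchanged. The coupling gives a doubly stochastic matrix of order $nn'$ supported on pairs at distance at most $\delta$. By Birkhoff's theorem, its support contains that of a permutation matrix. Hence the enlarged $Y$ is a $\delta$-perturbation of the enlarged $X$.
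\end{proof}

\subsection{Stability Against Perturbation: The Mapper Complex}\label{stabM}

We return to $M(\Gamma)$, with free-border points allowed. These complexes do not form a filtration, since an edge disappears when its last witness is taken by another cluster. Instead, we show that $M(\Gamma)$ is determined by a small amount of information that does vary monotonically.

\begin{definition}(seeds)
For a cell $c$ and $i\in I(c)$, let $S_{c,i}$ consist of the $\min\{k,|c|\}$ points of $c$ with the smallest values of $\tau_i$, with ties broken independently of $\prec$. The points of $S=\bigcup_{c,i}S_{c,i}$ are called seeds. An ordering is seeds-first if every seed precedes every other point.
\end{definition}

Note that $|S|\le\min\{n,rkN\}$. The seeds are used through the following fact, which holds for $t\le t_1+\delta$:
\begin{equation}\label{seedfact}
\text{if }x\in c\setminus S\text{ and }\tau_i(x)\le t,\text{ then }i\in I(c),\ |S_{c,i}|=k\text{ and }S_{c,i}\subseteq B_i(t).
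\end{equation}

In an admissible configuration, the \emph{state} of a cell $c$ records which of the following statements are true:
\begin{enumerate}
\item[(S1)] $x\in B_i$, for $x\in S\cap c$ and $i\in I(c)$;
\item[(S2)] $c'\in A_i(x)$, for $x\in S\cap c$, $i\in I(c)$ and $c'$ near $c$;
\item[(S3)] some point of $c\setminus S$ lies in $\bigcap_{i\in J}B_i$, for $\emptyset\ne J\subseteq I(c)$.
\end{enumerate}
A true statement stays true as the configuration grows. The number of statements, summed over all cells, is at most
$$K_0=r(\lambda+1)|S|+2^rN.$$

Let $\ell_i(c)=\min_\prec[c]_i$, with $\ell_i(c)=\infty$ if $c$ has no $i$-core point. This value can only move earlier as the configuration grows. The labels of the clusters that receive a point $x$ form the set
\begin{equation}\label{sigma}
\sigma(x)=\Big\{\big(i,\min_{c'\in A_i(x)}\ell_i(c')\big):A_i(x)\ne\emptyset\Big\}.
\end{equation}
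Let $M_c(\Gamma)$ consist of the nonempty subsets of the sets $\sigma(x)$ with $x\in c$. Then $M(\Gamma)=\bigcup_cM_c(\Gamma)$. Counting as for types gives $|M_c(\Gamma)|\le(\lambda+1)^r$.

Call a cell $c$ \emph{quiet} at $a\in R$ if its state, and the values $\ell_i(c')$ for $i\in I(c)$ and $c'$ near $c$, are the same in $\Gamma^-$ and $\Gamma^+$.

\begin{lemma}\label{quiet}
If $c$ is quiet at $a$, then $M_c(\Gamma)$ is the same for all $\Gamma$ with $\Gamma^-\le\Gamma\le\Gamma^+$.
\end{lemma}
\begin{proof}
By monotonicity, the state of $c$ and the listed values $\ell_i(c')$ are the same for all such $\Gamma$. For a seed $x\in c$, the statements (S2) and formula \eqref{sigma} show that $\sigma(x)$ does not depend on $\Gamma$.

Now let $x\in c\setminus S$ lie in bin $i$ of $\Gamma$. Then $x$ lies in bin $i$ of $\Gamma^+$, which is a bin of $X$. By \eqref{seedfact}, that bin contains the $k$ points of $S_{c,i}$. Since the statements (S1) do not change, these points also lie in bin $i$ of $\Gamma$. They are neighbors of $x$, so $x$ is $i$-core in $\Gamma$. It follows that
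$$\sigma(x)=\{(i,\ell_i(c)):x\in B_i\}\qquad\text{for all }x\in c\setminus S.$$
These points therefore contribute exactly the simplices $\{(i,\ell_i(c)):i\in J\}$ for which $J$ satisfies (S3). This collection does not depend on $\Gamma$ either.
\end{proof}

It remains to count the changes of the labels. For a random ordering we use the classical count of records \cite{Renyi}.

\begin{lemma}\label{records}
Let $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_l$ be fixed subsets of $[n]$, each with at most $z$ elements, where $z\ge1$. If $\prec$ is uniformly random, the expected number of changes in the sequence $\min_\prec Z_0,\dots,\min_\prec Z_l$ is at most $1+\ln z$.
\end{lemma}
\begin{proof}
List $Z_l$ so that each set of the chain is an initial segment. A change occurs only when a newly added element precedes all those listed before it. The $j$th element of the list does so with probability $1/j$.
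\end{proof}

We can now prove the main theorem. It makes no assumption on $k$ or on free-border points, and the perturbation may depend on the ordering and on the parameter.

\begin{theorem}\label{main}
Let $X$ have a cell decomposition with constants $(N,\lambda,r)$. For each ordering $\prec$ there is a finite union of rectangles $\mathcal E\subseteq R$ such that
$$M_Y(a)=M_X(a)$$
for every $a\in R\setminus\mathcal E$ and every $\delta$-perturbation $Y$, when both datasets are read in the order $\prec$. For a constant $\gamma$ depending only on $\lambda$ and $r$:
\begin{enumerate}
\item[(a)] for every ordering, $\operatorname{area}(\mathcal E)\le\gamma\,\delta Wn$;
\item[(b)] for every seeds-first ordering, $\operatorname{area}(\mathcal E)\le\gamma\,\delta WNk$;
\item[(c)] for a uniformly random ordering, $\mathbb E\operatorname{area}(\mathcal E)\le\gamma\,\delta WN(k+\ln(n/N))$.
\end{enumerate}
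Moreover, for each ordering there is a step function $D'$ on $R$ with $|M_X(a)\,\triangle\,M_Y(a)|\le D'(a)$ for all $a$ and $Y$, such that
\begin{enumerate}
\item[(d)] for a uniformly random ordering, $\mathbb E\int_RD'(a)\,da\le\gamma\,\delta WN(k+\ln n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal E$ be the set of $a\in R$ at which some cell is not quiet. Let $D'(a)$ be $2(\lambda+1)^r$ times the number of such cells. By \eqref{between} and lemma \ref{quiet}, a quiet cell contributes the same simplices to $M_X(a)$ and $M_Y(a)$. This gives the equality outside $\mathcal E$ and the bound on the symmetric difference.

To bound the area, let $\mu_i(c)$ be the earliest $i$-core point of $c$, or $\infty$ if there is none. Let $\Pi_i$ be the partition of $\{c:i\in I(c)\}$ in which two distinct cells share a block when both have $i$-core points and $[c]_i=[c']_i$. If $i\in I(c)$, then $\ell_i(c)$ is the minimum of $\mu_i$ over the block of $c$. Otherwise $\ell_i(c)=\infty$.

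Let $\Psi(a)$ be the list of all states, all $\Pi_i$ and all $\mu_i(c)$ in $\Gamma_X(a)$. By the previous paragraph, $\mathcal E\subseteq\{a:\Psi(a-h)\ne\Psi(a+h)\}$. Along a diagonal, the states jump at most $K_0$ times. The partitions only coarsen, so together they jump at most $\sum_c|I(c)|\le rN$ times. Let $\Lambda$ bound the total number of jumps of the $\mu_i(c)$ on each diagonal, or its expectation in case (c). Lemma \ref{average}(b) bounds the area, or its expectation, by
$$2\delta W(K_0+rN+\Lambda).$$
Since $N\le n$, the sum $K_0+rN$ is at most $\min\{n,Nk\}$ times a constant depending on $\lambda$ and $r$. It remains to choose $\Lambda$.

(a) The value $\mu_i(c)$ only moves earlier within $c\cup\{\infty\}$, so it jumps at most $|c|$ times. We may take $\Lambda=rn$.

(b) Suppose a point of $c\setminus S$ is $i$-core in $\Gamma_X(a)$, with $a\in R^+$. By \eqref{seedfact}, the $k$ points of $S_{c,i}$ lie in bin $i$. They are mutual neighbors, hence $i$-core, and they precede the given point. So $\mu_i(c)\in(S\cap c)\cup\{\infty\}$ throughout $R^+$, and we may take $\Lambda=r|S|\le r^2kN$.

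(c) Along a diagonal, the sets of $i$-core points of $c$ form an increasing chain that does not depend on $\prec$. By lemma \ref{records} and concavity of the logarithm, we may take
$$\Lambda=r\sum_c(1+\ln|c|)\le rN(1+\ln(n/N)).$$

(d) Along a diagonal, the sets $[c']_i$, taken to be empty when undefined, also form an increasing chain that does not depend on $\prec$. By lemma \ref{records}, each $\ell_i(c')$ has at most $1+\ln n$ jumps in expectation. The quietness of a cell involves its state and at most $r\lambda$ of these values. Applying lemma \ref{average}(b) to each cell and summing gives
$$\mathbb E\int_RD'\le4(\lambda+1)^r\,\delta W\big(K_0+r\lambda N(1+\ln n)\big).$$
\end{proof}

Adding a simplex to a complex changes one Betti number by one. So $D'$ also bounds the total difference between the Betti numbers of $M_X(a)$ and $M_Y(a)$.

\section{Sharpness of the Stability Bounds}\label{sharp}

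In this section $R=[2,3]\times[10,11]$, which has area 1, and $0<\delta\le1/10$. Given an ordered planar dataset $X$, call $a\in R$ \emph{fragile} if the number of components of $M_X(a)$ can be changed by moving points at most $\delta$ in the plane, keeping the ordering. Any exceptional set in corollary \ref{nofree} or theorem \ref{main} must contain all fragile parameters.

A \emph{slot} is one of the numbers $\delta,2\delta,\dots,L\delta$, where $L=\lfloor1/\delta\rfloor$. The intervals $(\xi-\delta,\xi)$ of different slots $\xi$ are disjoint and lie in $[0,1]$. We describe two gadgets that turn slots into fragile strips.

Both gadgets contain the following \emph{frame}: the points $p=(-8,-6)$ and $q=(8,-6)$, and stacks at $p^*=(-14,0)$, $q^*=(14,0)$ and $o=(0,6)$. At every parameter in $R$, bin 1 of the frame has two clusters, $P$ containing $p$ and $p^*$, and $Q$ containing $q$ and $q^*$. Bin 2 has three clusters $P'$, $Q'$ and $O$, which are the stacks at $p^*$, $q^*$ and $o$. The edges are $PP'$ and $QQ'$.

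\medskip\noindent\textbf{Gadget A.} Choose at most $k-3$ slots. For each chosen $\xi$, add to the frame the point
$$s_\xi=\Big(0,\sqrt{(10+\xi)^2-64}-6\Big),$$
which is at distance $10+\xi$ from both $p$ and $q$. The gadget has fewer than $4k$ points.

\begin{lemma}\label{gadgetA}
For every ordering of gadget A and every chosen $\xi$, the strip $[2,3]\times(10+\xi-\delta,10+\xi)$ is fragile.
\end{lemma}
\begin{proof}
The added points have heights in $[0,1.6]$. Even after a move by $\delta$, they lie in both bins, neighbor the stack at $o$, and do not neighbor the other stacks. So in bin 2 they belong to $O$. In bin 1 they have at most $(k-3)+2<k$ neighbors, so they are not core.

By symmetry, suppose $\min_\prec P\prec\min_\prec Q$. Each added point is reached by both $P$ and $Q$ or by neither. So $Q$ receives none of them, and $\{Q,Q'\}$ is a component. In the given strip, $s_\xi$ is reached by neither. Move it by $\delta$ straight toward $q$, so that it becomes a neighbor of $q$. The vectors from $s_\xi$ to $p$ and to $q$ have inner product $(10+\xi)^2-128<0$, so its distance to $p$ increases. The edge $QO$ appears, and the graph is otherwise unchanged.
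\end{proof}

\noindent\textbf{Gadget B.} Let $k\ge4$. Add to the frame the points $s=(0,-1)$ and $z=(-7,6)$. Choose slots $\xi_1<\dots<\xi_b$. For each $j$, add two \emph{batches} of $n_j$ points each, at $(-14,2+\xi_j)$ and at $(14,2+\xi_j)$.

\begin{lemma}\label{gadgetB}
Consider the strips $(2+\xi_j-\delta,2+\xi_j)\times[10,11]$ for gadget B.
\begin{enumerate}
\item[(a)] If all $n_j=1$, the gadget has $3k+4+2b$ points, and there is an ordering for which all $b$ strips are fragile.
\item[(b)] If $n_j=3^{j-1}(2k+2)$, the gadget has at most $4k\cdot3^b$ points, and for a uniformly random ordering each strip is fragile with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $z$ lies only in bin 2, where it joins $P'$ and $O$ into one cluster. That cluster contains $s$ and the left batches, while the right batches join $Q'$. A batch that has entered bin 1 consists of core points, and it joins $P$ or $Q$ according to its side. The neighbors of $s$ in bin 1 are exactly $s,p,q$, so $s$ is a free-border point throughout $R$. The graph is connected if $Q$ receives $s$, and it has two components if $P$ does.

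In the $j$th strip, bin 1 contains exactly the batches of index less than $j$. Let $Z$ be the set of 1-core points there. The relative order of $Z$ determines which of $P$ and $Q$ fails to receive $s$. Lower the $j$th batch on that side by $\delta$, so that it enters bin 1. If this batch has a point preceding all of $Z$, then $s$ changes cluster, and the whole strip is fragile.

For (a), list the batches in decreasing order of $j$, followed by all other points. For (b), induction gives $|Z|=3^{j-1}(2k+2)=n_j$. Conditionally on the relative order of $Z$, the earliest point in the union of $Z$ and the lowered batch belongs to the batch with probability $1/2$. The number of points is $3^b(2k+2)+k+2\le4k\cdot3^b$.
\end{proof}

\noindent\textit{Remark.} Gadget B with no batches shows that two features of theorem \ref{main} are needed. The datasets must be read in the same order, since reordering alone changes the number of components throughout $R$. The rule for contested points also matters. If each went to the cluster of its \emph{nearest} core point, then arbitrarily small moves of $s$ to the left and to the right would give different numbers of components throughout $R$.

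\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $k\ge4$, $N\ge7$, $n\ge Nk$ and $0<\delta\le1/10$. In each case below there is a planar dataset of $n$ points, having a cell decomposition with at most $N$ cells, $\lambda=7$ and $r=2$, whose fragile set contains a union of strips of area at least $c_0\min\{1,\delta K\}$:
\begin{enumerate}
\item[(a)] with $K=N$, the dataset having no free-border points;
\item[(b)] with $K=Nk$, for every ordering;
\item[(c)] with $K=N(k+\ln(n/N))$, in expectation over a uniformly random ordering;
\item[(d)] with $K=n$, for some ordering.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g=\lfloor N/7\rfloor\ge N/14$. We use at most $g$ gadgets, translated horizontally by distinct multiples of 100 so that they do not interact, and we give them disjoint sets of slots. If a construction asks for $K'$ slots in total and $K'>L$, we distribute only $L$ slots and omit any gadget left without one. Since $L\delta\ge0.9$, the strips have total area
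$$\delta\min\{L,K'\}\ge0.9\min\{1,\delta K'\}.$$

Each gadget splits into at most seven cells of diameter at most 3. They are $\{p\}$, $\{q\}$, $\{z\}$, the stack at $o$, the added points on the vertical axis, and each of the other two stacks together with its batches. To reach exactly $n$ points, we enlarge one stack at $o$, or any one stack in case (a). This does not affect the arguments above.

(a) Here a gadget is just two stacks at height $-6$ and at distance $10+\xi$, for one slot $\xi$, and each stack is a cell. Every point is core in every bin containing it, so there are no free-border points. For $\epsilon\in(10+\xi-\delta,10+\xi)$, moving one stack by $\delta$ merges two components. With $g$ gadgets we get $K'=g\ge N/14$.

(b) Use $g$ copies of gadget A with $k-3$ slots each. They have at most $4kg\le n$ points, and $K'=g(k-3)\ge Nk/56$. Apply lemma \ref{gadgetA}.

(c) If $\ln(n/N)\le4k$, then $K\le5Nk$ and the dataset of (b) suffices. Otherwise, use $g$ copies of the gadget of lemma \ref{gadgetB}(b) with $b=\lfloor\log_3(n/(Nk))\rfloor$ slots each. They have at most $4kg\cdot3^b\le n$ points. Since $\ln k\le k<\frac14\ln(n/N)$ and $\ln(n/N)>16$,
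$$b\ge\frac{3}{4\ln3}\ln(n/N)-1\ge\frac12\ln(n/N)\ge\frac25\big(k+\ln(n/N)\big).$$
So $K'=gb\ge K/35$, and each strip is fragile with probability at least $1/2$.

(d) Use one gadget as in lemma \ref{gadgetB}(a), with $b=\lfloor(n-3k-4)/2\rfloor$. Since $n\ge7k\ge28$, we have $K'=b\ge n/7$.
\end{proof}

Thus corollary \ref{nofree} and theorem \ref{main}(a)--(c) have the optimal dependence on $\delta$, $N$, $k$ and $n$. We do not claim that their dependence on $\lambda$ and $r$ is optimal.

\end{document}
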